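# Testing with Multiply-Imputed Datasets without Combining Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation (MI) is meant to let the users of an incomplete dataset keep their complete-data methods. The standard MI tests achieve this for statistics with chi-squared limits, and their calibration needs either congeniality or extra input from the imputer. We show that combining rules can be dispensed with. Our procedure, thinned multiple imputation (TMI), keeps a random fraction $\varepsilon$ of the rows and selects one of the $m$ released versions of each. The selected dataset is asymptotically indistinguishable, in total variation, from the true complete data on those rows. Hence every complete-data procedure, regular or not and congenial or not, retains its level, coverage and power on those rows. For any fixed $m\ge2$, an analyst who can fit the imputation model to complete data succeeds whenever
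$$(1-\varepsilon)(1-\varepsilon/m)>f_1,$$
where $f_1$ is the largest fraction of missing information. This threshold is sharp for every $m$. As $m$ grows, an analyst who knows nothing about the imputation model can reach any $\varepsilon<1-f_1$, which is the limit even for the imputer. The last result needs a condition on the always-observed variables, and we show that it cannot be dropped.

## 1. Old rules and a new question

### 1.1 Introduction

In multiple imputation (Rubin, 1987, 1996), an imputer releases $m$ completed copies of a dataset, and analysts run complete-data software on them. A combining rule then turns the outputs into one inference. Each class of statistics has needed its own rule. Chan (2022) unified the Wald, likelihood ratio and score tests by applying a complete-data testing device to stacked copies, and left the uncongenial case open.

We ask whether the release can serve *every* complete-data device at once. The answer is yes, provided that the analyst gives up a fraction of the rows, and we determine that fraction.

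The rest of this section sets up the problem and reviews earlier work. Section 2 motivates and states the algorithm. Section 3 gives its validity and optimality. Section 4 shows how to obtain its input, with or without knowledge of the imputation model. Section 5 contains applications, and Section 6 concludes. Proofs and technical lemmas are in the appendices.

### 1.2 Background and problem setup

The complete rows $x_1,\dots,x_n\in\mathbb R^p$ are independent with density $p_\psi$, where $\psi$ lies in an open set $\Psi\subseteq\mathbb R^d$. Entries are missing at random, independently across rows, under a fixed mechanism. Let $O_i$ consist of the missingness pattern and the observed entries of row $i$. The *release* consists of the patterns and the completed datasets $X^\ell=(x_1^\ell,\dots,x_n^\ell)$, $\ell=1,\dots,m$.

**Condition 1 (Regular model).** The densities are positive with respect to a fixed measure. The model is differentiable in quadratic mean at $\psi$, with score $S$. The information matrices $I_{\rm com}=\operatorname{Var}S$ and $I_{\rm obs}=\operatorname{Var}\mathsf E(S\mid O)$ are nonsingular.

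**Condition 2 (Bayesian imputation).** The imputer draws $\psi^1,\dots,\psi^m$ independently from a posterior given $O_1,\dots,O_n$. The rows $x_i^\ell$ are then drawn independently from the conditional law of $x_i$ given $O_i$ under $\psi^\ell$. The total variation distance between the posterior of $\sqrt n(\psi^\ell-\psi)$ and
$$N\Big(I_{\rm obs}^{-1}n^{-1/2}\sum_i\mathsf E(S\mid O_i),\ I_{\rm obs}^{-1}\Big)$$
tends to zero in probability.

The last requirement is the conclusion of the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). Regression imputation with an unspecified covariate distribution is included, because that distribution can be absorbed into the dominating measure.

After a linear reparametrization, the score $s=(s_1,\dots,s_d)^{\mathsf T}$ has identity covariance, and
$$s_{\rm obs}=\mathsf E(s\mid O),\qquad s_{\rm mis}=s-s_{\rm obs},\qquad F=\operatorname{Var}(s_{\rm mis})=\operatorname{diag}(f_1,\dots,f_d),$$
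with $1>f_1\ge\dots\ge f_d\ge0$. The $f_j$ are the fractions of missing information (FMI) for $\psi$, and $r_j=f_j/(1-f_j)$ are the odds of missing information. They need not be equal.

### 1.3 Existing rules and related constructions

Table 1 compares the existing approaches with ours. All entries refer to $n\to\infty$.

**Table 1.** Scope of MI procedures.

| Procedure | Analyses covered | Input besides the release | Calibration |
|---|---|---|---|
| Li et al. (1991); Meng and Rubin (1992); Chan and Meng (2022) | Congenial Wald or likelihood ratio tests | Complete-data output | Assumes equal FMI |
| Chan (2022) | Congenial Wald, likelihood ratio and score tests | Testing device | Exact as $m\to\infty$ |
| Robins and Wang (2000); Yang and Kim (2016); Bartlett and Hughes (2020) | Asymptotically linear estimators | Imputer's scores, over-imputations or re-imputed resamples | Estimates the correct variance |
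| Xie and Meng (2017) | Asymptotically linear estimators | None | Conservative |
| Theorem 3.1 | All | Complete-data fit of the imputation model | Exact for each $m\ge2$ |
| Theorem 4.2 | All | None | Exact as $m\to\infty$ |

The methods of Robins and Wang and of Bartlett and Hughes also tolerate a misspecified imputer, which ours does not. See Yu et al. (2026) for recent work in that direction.

Three other lines of work are closer to ours in method.

- When the model is known, a regular experiment can asymptotically be converted into another with less Fisher information (Le Cam, 1986). Sample amplification (Axelrod et al., 2022), one-step synthetic data (Awan and Cai, 2020) and approximate co-sufficient sampling (Barber and Janson, 2022) use related ideas. The bound $1-f_1$ belongs to this theory, and we do not claim it as new.
- Inverse sampling extracts a simple random sample from a complex survey with a known design (Hinkins et al., 1997; Rao et al., 2003).
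- Imputations have been reweighted or balanced for other purposes by Meng (1994), Kim (2011) and Chauvet et al. (2011).

We also borrow two estimators. The within-row covariance of imputed scores estimates the missing information (Wang and Robins, 1998). The difference of between-imputation and within-row variation isolates the effect of the imputer's parameter draws (Yang and Kim, 2016).

### 1.4 Concerns about scope, calibration and access

The first concern is scope. The rules in the first four rows of Table 1 repair a variance. This does not by itself calibrate a test with a boundary or singular null hypothesis, a goodness-of-fit test, or an analysis that includes model selection.

The second concern is calibration at small $m$. The reference distribution of Chan (2022) contains estimated odds of missing information, whose error vanishes only as $m\to\infty$.

The third concern is access. Le Cam's conversion simulates new data from the model. An MI analyst cannot do this and has only the $m$ versions of each row. Theorem 3.2 shows that this restriction changes the attainable sample size.

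## 2. Motivation and plan

### 2.1 Motivation

Thinning alone does not work. If a random fraction $\varepsilon$ of the rows of one imputed dataset is kept, the variance of the $j$th score sum is too large by the factor $1+2\varepsilon r_j$. The imputer's estimation error adds variance, and it is correlated with the observed data in the kept rows.

The analyst cannot see that error, but can act on both effects. The contrast between kept and discarded rows reveals how much the kept rows contributed to it. Choosing suitably among the versions of each row can cancel this contribution. It can also suppress some of the imputation noise, which makes room for the error that remains.

In a direction with odds $r$, the error that cannot be removed uses up the share
$$\frac{\varepsilon r}{1-\varepsilon}+\frac{\varepsilon(1+r)}{m}$$
of the variance that the true missing values would have had. This share is below one exactly when $f<(1-\varepsilon)(1-\varepsilon/m)$.

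### 2.2 Overview of the proposal

Fix $\varepsilon,t\in(0,1)$. Write
$$q=1-\varepsilon,\qquad f_c=q(1-\varepsilon/m),\qquad \rho=\rho_m=f_c/(1-f_c).$$
For $0\le r<(1-t)\rho$, define
$$b=1-\frac r\rho,\qquad \kappa=b\Big\{1+\frac{q(1-b)}{m-1}\Big\},\qquad G=\Big(\frac{\kappa-t}{1-t}\Big)^{1/2}.$$
Since $\kappa\ge b>t$, the number $G$ is real. Define also
$$w(r;C_o,C_m,D_1)=-\frac{m(1+r)}{t\varepsilon(m-1)}\left[\frac{\varepsilon}{q}C_o+\frac{C_m}{\rho}+\frac{1-qb/(m-1)}{\rho(1-t)(1+G)}D_1\right].\tag{2.1}$$

Fix a dictionary of bounded functions of $O$ with dense span in $L^2$, such as indicators of a pattern times a rational box. Let $J_n\to\infty$ with $J_n=o(n)$.

**Algorithm 1 (Thinned multiple imputation).**

*Input:* the release, estimated scores $\hat s_{i\ell}$ for the rows $x_i^\ell$, and $\varepsilon,t$.

1. Centre and whiten the $nm$ vectors $\hat s_{i\ell}$. Let $\hat s_{i\bullet}$ be the row averages, and put $\hat y_{i\ell}=\hat s_{i\ell}-\hat s_{i\bullet}$ and $\hat F=\sum_{i,\ell}\hat y_{i\ell}\hat y_{i\ell}^{\mathsf T}/\{n(m-1)\}$. Rotate so that $\hat F$ is diagonal. Stop unless all its entries are below one and have odds $\hat r_j<(1-t)\rho$.
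2. Regress $\hat s_{i\bullet}$ on the first $J_n$ dictionary functions of $O_i$ by least squares. Call the fitted values $\hat s_i^{\,\circ}$.
3. Assign each row independently to $A_1$, to $A_2$ or to neither, with probabilities $\varepsilon(1-t)$, $\varepsilon t$ and $q$. Put $A=A_1\cup A_2$.
4. For $i\in A_1$, draw $\sigma_i$ uniformly from $\{1,\dots,m\}$.
5. Compute
$$C_o=\frac1{\sqrt n}\sum_i\{1_A(i)-\varepsilon\}\hat s_i^{\,\circ},\quad C_m=\frac1{\sqrt n}\sum_i\{1_A(i)-\varepsilon\}(\hat s_{i\bullet}-\hat s_i^{\,\circ}),\quad D_1=\frac1{\sqrt n}\sum_{i\in A_1}\hat y_{i\sigma_i}.$$
Obtain the vector $w$ by applying (2.1) to each coordinate with $r=\hat r_j$.
6. For $i\in A_2$, draw $\sigma_i$ independently, giving $\ell$ a probability proportional to $\exp(w^{\mathsf T}\hat y_{i\ell}/\sqrt n)$.

*Return:* $X^*=(x_i^{\sigma_i})_{i\in A}$, in the original row order. The $\sigma_i$ and the split of $A$ are not returned.

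The algorithm is not iterative, alters no observed value and generates no new value.

## 3. The selection principle

### 3.1 Validity for all analyses

Let $X_A=(x_i)_{i\in A}$ be the true complete data on the kept rows. It is an ordinary random sample whose size is about $\varepsilon n$. Define
$$\Delta_n=d_{\rm TV}\big\{(A,\,O_A,\,X^*),\ (A,\,O_A,\,X_A)\big\},\qquad O_A=(O_i)_{i\in A}.$$

Let $s'$ be either $s$ or the subvector $(s_j:f_j>0)$. We measure the quality of the whitened input by
$$e_n=\min_{s',\,Q}\Big\{\frac1{nm}\sum_{i,\ell}|Q\hat s_{i\ell}-s'(x_i^\ell)|^2\Big\}^{1/2},$$
where $Q$ is orthogonal. We set $e_n=\infty$ if neither choice of $s'$ has the dimension of $\hat s_{i\ell}$.

**Theorem 3.1.** *Assume Conditions 1–2. Fix $m\ge2$, and let $r_1<(1-t)\rho$. If $e_n\to0$ in probability, then $\Delta_n\to0$. This holds when the true parameter is $\psi$, and also when it is $\psi+h/\sqrt n$ for any fixed $h$. A suitable $t$ exists if and only if*
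$$(1-\varepsilon)(1-\varepsilon/m)>f_1.\tag{3.1}$$

The theorem requires no rate for $e_n$. The reason is that the algorithm uses the estimated scores only through randomized contrasts with mean zero.

Inequality (3.1) says that $\varepsilon<\varepsilon_m(f_1)$, where
$$\varepsilon_m(f)=\tfrac12\Big\{m+1-\sqrt{(m-1)^2+4mf}\Big\}.$$
This root satisfies $\varepsilon_m=(1-f)/\{1+f/(m-\varepsilon_m)\}$, so
$$\frac{1-f}{1+f/(m-1)}\le\varepsilon_m(f)\le\frac{1-f}{1+f/m}.$$
The right side is the efficiency of Rubin's estimator relative to complete data. Thus, in the worst direction, validity for all analyses costs less than one imputation.

**Table 2.** The fraction $\varepsilon_m(f)$ of rows that can be kept.

| $f$ | $m=2$ | $m=5$ | $m=10$ | $m=\infty$ |
|---|---|---|---|---|
| 0.1 | 0.829 | 0.879 | 0.890 | 0.900 |
| 0.3 | 0.578 | 0.655 | 0.678 | 0.700 |
| 0.5 | 0.382 | 0.450 | 0.475 | 0.500 |

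**Remark 3.1.** The matrix $\hat F$ is consistent for fixed $m$. One may therefore choose $(\varepsilon,t)$ as the first pair, in a fixed finite list, that passes the check in step 1. Unless $r_1$ lies exactly at a switching point, the chosen pair is nonrandom with probability tending to one.

### 3.2 Optimality

A *rule* is any randomized map from the release to a dataset. It may generate new values. Its size must be independent of the data and equal to $\varepsilon n+o_p(n)$. The rule *succeeds* if its output is at total variation distance $o(1)$ from a true random sample of that size.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$.*

1. *For every $f\in(0,1)$ and $m\ge2$, there is a family of one-parameter models with the following properties. All satisfy Conditions 1–2, have FMI $f$, and share the same complete-data score function and likelihood ratios. If $(1-\varepsilon)(1-\varepsilon/m)<f$, no rule succeeds at every parameter value in every model of the family.*
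2. *Suppose that a model satisfies Condition 1 at every $\psi$ and has an asymptotically efficient complete-data estimator. If a rule succeeds at every $\psi$, then $\varepsilon\le1-f_1(\psi)$ for almost every $\psi$. Here the rule may depend on the model.*

By part 1, (3.1) is the exact threshold for an analyst equipped with complete-data likelihood devices. Part 2 is the classical information bound. It applies to the imputer as well.

## 4. Estimation of the scores

### 4.1 With a complete-data device

Fix bounded functions $\varphi_1,\varphi_2,\dots$ of a complete row, with $\sum_k\sup\varphi_k^2\le1$ and with dense span in $L^2(P)$ for every $P$. For example, let $\varphi_k$ be $2^{-k}$ times the indicator of the $k$th half-open rational box. Write $\varphi=(\varphi_1,\dots,\varphi_K)^{\mathsf T}$.

Let $\hat\psi(\cdot)$ be a routine that fits the imputation model to complete data. We assume that on random samples it is asymptotically linear, with influence function $I_{\rm com}^{-1}S$.

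**Proposition 4.1.** *Assume Conditions 1–2 and fix $m\ge2$. Each construction below gives $e_n\to0$ in probability.*

1. *Put $\hat s_{i\ell}=S\{x_i^\ell;\hat\psi(X^1)\}$. Here we assume that $\mathsf E\sup_{|\psi'-\psi|\le\delta}|S(x;\psi')-S(x;\psi)|^2\to0$ as $\delta\to0$.*
2. *Draw $N$ half-samples of $X^1$, keeping each row independently with probability $1/2$. For each, record the changes in $\hat\psi$ and in the mean of $\varphi$ relative to $X^1$. Regress the former on the latter, and let $\hat\gamma$ be the minimum-norm coefficient matrix. Put $\hat s_{i\ell}=\hat\gamma^{\mathsf T}\varphi(x_i^\ell)$, with suitable slowly growing $K=K_n$ and $N=N_n$.*

The second construction treats the fitting routine as a black box. In both cases the routine only prepares $X^*$. The test that is then applied to $X^*$ is arbitrary.

### 4.2 Without the imputation model

The release itself contains the required scores. All rows of one imputed dataset share a parameter draw, so they move together in the score directions. Define the between-imputation and within-row covariances
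$$\hat B=\frac n{m-1}\sum_\ell(\varphi_{\bullet\ell}-\varphi_{\bullet\bullet})^{\otimes2},\qquad \hat W=\frac1{n(m-1)}\sum_{i,\ell}(\varphi_{i\ell}-\varphi_{i\bullet})^{\otimes2},$$
where $\varphi_{i\ell}=\varphi(x_i^\ell)$ and a dot denotes averaging. Let $\hat C$ be the sample covariance of $\varphi_{11},\dots,\varphi_{n1}$, and let $\hat C^+$ be its Moore–Penrose inverse.

**Algorithm 2 (Scores from the release alone).**

1. With $\lambda=m^{-1/4}$, compute $\hat H=(\hat C^+)^{1/2}\hat W(\hat W\hat C^+\hat W+\lambda I)^{-1}$.
2. Collect in $\hat V$ the orthonormal eigenvectors of $\hat H(\hat B-\hat W)\hat H^{\mathsf T}$ whose eigenvalues exceed $1/2$.
3. Return $\hat s_{i\ell}=\hat V^{\mathsf T}(\hat C^+)^{1/2}\varphi_{i\ell}$.

Call a square-integrable function $g(x)$ *always observed* if it is almost surely determined by $O$.

**Condition 3.** Each $s_j$ with $f_j>0$ is uncorrelated with every always-observed function.

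**Remark 4.1.** Condition 3 covers the usual situation, including nonmonotone patterns. Let $x=(z,y)$, with $z$ fully observed. Suppose that the law of $y$ given $z$ is equivalent to a product measure, and that each coordinate of $y$ is missing with positive probability given $x$. An always-observed function then cannot depend on any coordinate of $y$, so it is a function of $z$. Condition 3 follows if the imputer conditions on $z$, or gives the law of $z$ its own parameters.

**Theorem 4.2.** *Assume Conditions 1–3. Let $\varepsilon<1-f_1$, and choose $t$ with $r_1<(1-t)(1-\varepsilon)/\varepsilon$. Run Algorithm 1 with the output of Algorithm 2. Then, under $\psi$ and under each $\psi+h/\sqrt n$,*
$$\lim_{m\to\infty}\ \limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \Delta_n=0 .$$

One procedure therefore works for all these imputation models. It does not know their form, their dimension or their prior, and it needs no smoothness in $x$. By Theorem 3.2(2), knowing the model would not allow more rows to be kept.

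The next result shows that some restriction on the imputer is necessary.

**Proposition 4.3.** *Without Condition 3, there are two imputers satisfying Conditions 1–2, with $f_1=1/2$, for whom no common rule succeeds at all parameter values, whatever $m$ and $\varepsilon\in(0,1)$ are. The same impossibility can occur for two imputers who use a variable that is withheld from the release.*

**Remark 4.2.** An agency with confidential variables can run Algorithm 1 itself and then delete those columns. Deleting columns cannot increase total variation distance.

## 5. General procedures and applications

### 5.1 Tests and confidence sets

**Corollary 5.1.** *For every complete-data procedure, possibly randomized, the probability of any outcome differs by at most $\Delta_n$ between the inputs $X^*$ and $X_A$.*

This is immediate from the definition of $\Delta_n$. Levels, local powers and coverage probabilities all carry over.

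**Example 5.1 (Nonregular hypotheses).** Suppose that the imputer uses an unrestricted multivariate normal model. The analyst may test order restrictions, a zero variance component, or the vanishing of a product of regression coefficients. These hypotheses involve boundaries or singularities, but their null points are interior to the imputer's model. Any valid complete-data test of them is asymptotically valid on $X^*$.

**Example 5.2 (Uncongenial and adaptive analyses).** Suppose that the imputer correctly pools two groups. The analyst may compare them by a permutation or Kolmogorov–Smirnov test. The analyst may also select a subgroup from $X^*$ and apply a complete-data post-selection method. No adjustment for imputation is needed in either case.

### 5.2 Recovering the discarded rows

For regular estimators, repeating the algorithm restores the full precision of MI. Let $\hat\theta(\cdot)$ be any estimator that is asymptotically linear on random samples, with influence function $g$ and $\operatorname{Var}g=\Omega$. Let $\bar\theta=m^{-1}\sum_\ell\hat\theta(X^\ell)$ be Rubin's estimator.

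**Corollary 5.2.** *Assume the conditions of Theorem 3.1 with $h=0$. There is a nonrandom matrix $\Gamma$ such that the conditional law of $\sqrt n\{\hat\theta(X^*)-\bar\theta\}$ given the release converges in probability to $N(0,\Gamma)$. Moreover,*
$$\sqrt n(\bar\theta-\theta)\Rightarrow N(0,\ \Omega/\varepsilon-\Gamma).$$

Run Algorithm 1 independently $N$ times, using any consistent complete-data variance estimator. Take the average reported variance and subtract the covariance between runs. As $n\to\infty$ and then $N\to\infty$, the result is consistent for the variance of $\bar\theta$, with $m$ fixed. This is the subtraction rule of repeated inverse sampling (Hinkins et al., 1997; Rao et al., 2003).

## 6. Conclusion, discussion and future work

Two imputations and a complete-data fitting routine suffice to produce a dataset on which every complete-data procedure is asymptotically valid. The attainable size is given by (3.1). With many imputations, the routine is unnecessary under Condition 3.

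The results have limits. The imputation model must be correct and of fixed dimension, and the power statements concern alternatives inside that model. The output is randomized, and its size is governed by the largest FMI even when an analysis involves only well-observed variables. Theorem 4.2 gives no rate in $m$. We report no simulations, so finite-sample accuracy remains to be studied.

Natural next steps are a threshold adapted to the variables that an analysis actually uses, and a theory in which $d$ grows with $n$.

## Appendix A. Proofs

We use the following standard facts.

- Differentiability in quadratic mean passes to a statistic, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988).
- It implies the local asymptotic normality expansion (van der Vaart, 1998, Theorem 7.2).
- Suppose that $(T_n,L_n)\Rightarrow(T,L)$, where $L_n$ are likelihood ratios and $\mathsf EL=1$. Then the alternatives are contiguous, and under them $T_n$ converges to the law of $T$ tilted by $L$. These are Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6).

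### A.1 The likelihood ratio of the release

Let $\mathbb Q$ be the actual law under $\psi+h/\sqrt n$. Define a reference law $\mathbb P$ as follows. The $O_i$ are generated at $\psi$. Given $O_i$, the versions $x_i^1,\dots,x_i^m$ are independent draws from the true conditional law at $\psi$. The labels of step 3, uniform indices $\sigma_i$, and vectors $\xi^1,\dots,\xi^m\sim N(0,I_d)$ are independent of everything else. Under $\mathbb P$, each $X^\ell$ is a random sample, and so is $X^*$.

Let $A^c$ be the set of discarded rows, and put
$$U_A=n^{-1/2}\sum_{i\in A}s_{\rm obs}(O_i),\qquad V_A^\ell=n^{-1/2}\sum_{i\in A}s_{\rm mis}(x_i^\ell,O_i).$$
Define $U_{A^c}$ and $V^\ell_{A^c}$ likewise. Let $U$ and $V^\ell$ be the sums over all rows. A bar denotes an average over $\ell$. Put
$$h^\ell=(I-F)^{-1}U+(I-F)^{-1/2}\xi^\ell .$$

The observed data under $\psi+h/\sqrt n$ are contiguous to those under $\psi$. By Condition 2, replacing $\psi^\ell$ by $\psi+h^\ell/\sqrt n$ therefore changes $\mathbb Q$ by $o(1)$ in total variation. We make this replacement, using $\psi$ whenever the new point is outside $\Psi$.

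Let $\Lambda^o(v)$ and $\Lambda^\ell(v)$ be the likelihood ratios of $\psi+v/\sqrt n$ to $\psi$ for the observed data and for $X^\ell$. The $\mathbb P$-density of the release and the $\xi^\ell$ is
$$\Lambda^o(h)\prod_\ell\frac{\Lambda^\ell(h^\ell)}{\Lambda^o(h^\ell)} .$$
For each fixed $v$,
$$\log\Lambda^o(v)=v^{\mathsf T}U-\tfrac12v^{\mathsf T}(I-F)v+o_{\mathbb P}(1),\qquad \log\Lambda^\ell(v)=v^{\mathsf T}(U+V^\ell)-\tfrac12|v|^2+o_{\mathbb P}(1).$$

We may substitute $v=h^\ell$. Indeed, given the rows, $h^\ell$ has a density bounded by a constant $c$. So either remainder $R_n$ satisfies
$$\mathbb P\{|R_n(h^\ell)|>\eta\}\le\mathbb P(|h^\ell|>a)+c\int_{|v|\le a}\mathbb P\{|R_n(v)|>\eta\}\,dv .$$
The integral vanishes by dominated convergence, and $h^\ell$ is tight. The density is therefore $g_0+o_{\mathbb P}(1)$, where
$$g_0=\exp\Big\{h^{\mathsf T}U-\tfrac12h^{\mathsf T}(I-F)h+\sum_\ell\big(h^{\ell\mathsf T}V^\ell-\tfrac12h^{\ell\mathsf T}Fh^\ell\big)\Big\}.\tag{A.1}$$

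In the Gaussian limit, $U\sim N(0,I-F)$ and the $V^\ell\sim N(0,F)$ are independent. Integrating the $V^\ell$ and then $U$ gives $\mathsf Eg_0=1$. Hence, for the release, $\mathbb Q$ is contiguous to $\mathbb P$. Every convergence in probability for the release under $\mathbb P$ also holds under $\mathbb Q$.

### A.2 Proof of Theorem 3.1

The *ideal algorithm* performs steps 3–6 with $s(x_i^\ell)$, $s_{\rm obs}(O_i)$ and $F$ in place of their estimates. Coordinates with $f_j=0$ have no within-row variation and do not affect its selection probabilities.

Since $s$ is square integrable, $e_n\to0$ implies $\max_{i,\ell}|\hat s_{i\ell}|=o_p(\sqrt n)$. By Lemma B.2, it suffices to treat the ideal algorithm.

**Step 1: densities.** Let $y_{i\ell}$ be $s(x_i^\ell)$ minus its row average. Put
$$D_k=n^{-1/2}\sum_{i\in A_k}y_{i\sigma_i}\quad(k=1,2),\qquad \nu=\varepsilon(1-1/m)F.$$
Then
$$C_o=U_A-\varepsilon U,\qquad C_m=\bar V_A-\varepsilon\bar V,$$
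$$V^*:=n^{-1/2}\sum_{i\in A}s_{\rm mis}(x_i^{\sigma_i},O_i)=\bar V_A+D_1+D_2 .$$

Consider $T_n=(U_A,U_{A^c},(V_A^\ell,V_{A^c}^\ell)_{\ell\le m},D_1,D_2)$. Under $\mathbb P$, it is a normalized sum of independent, identically distributed, centred vectors. Its blocks are uncorrelated, with respective covariances
$$\varepsilon(I-F),\quad q(I-F),\quad \varepsilon F,\quad qF,\quad (1-t)\nu,\quad t\nu .$$

Step 6 multiplies the density of Section A.1 by
$$\prod_{i\in A_2}\frac{\exp(w^{\mathsf T}y_{i\sigma_i}/\sqrt n)}{m^{-1}\sum_\ell\exp(w^{\mathsf T}y_{i\ell}/\sqrt n)}=g_1+o_{\mathbb P}(1),\qquad g_1=\exp\big(w^{\mathsf T}D_2-\tfrac t2w^{\mathsf T}\nu w\big).$$
This follows by Taylor expansion, because $\sum_\ell y_{i\ell}=0$, $\max|y_{i\ell}|=o_{\mathbb P}(\sqrt n)$ and $w=O_{\mathbb P}(1)$. The vector $w$ does not involve $D_2$, so $g_0g_1$ has mean one in the limit.

The target law is obtained from $\mathbb P$ by the density $\prod_{i\in A}(p_{\psi+h/\sqrt n}/p_\psi)(x_i^{\sigma_i})$. This density equals $g_2+o_{\mathbb P}(1)$, where
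$$g_2=\exp\{h^{\mathsf T}(U_A+V^*)-\varepsilon|h|^2/2\}.$$

**Step 2: reduction to two statistics.** The output of row $i$ is $Y_i=(O_i,x_i^{\sigma_i})$ if $i\in A$, and a blank otherwise. Write $s^*_{\rm mis}=s_{\rm mis}(x_i^{\sigma_i},O_i)$.

Under $\mathbb P$, the index $\sigma_i$ is independent of $Y_i$. The unselected versions are independent of the selected one given $O_i$. Hence the summands of $T_n$ have the following conditional expectations given $Y_i$:

- for $U_A$, it is $1_A(i)s_{\rm obs}(O_i)$;
- for $U_{A^c}$ and $V^\ell_{A^c}$, it is zero;
- for $V_A^\ell$, it is $m^{-1}1_A(i)s^*_{\rm mis}$;
- for $D_1$ and $D_2$, it is $(1-m^{-1})1_A(i)s^*_{\rm mis}$, multiplied by $1-t$ and $t$, respectively.

These are all linear in the summands of $(U_A,V^*)$. By Lemma B.1, it remains to show that $(U_A,V^*)$ has the same law under the Gaussian limit tilted by $g_0g_1$ as under the limit tilted by $g_2$.

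**Step 3: the Gaussian calculation.** The coordinates are independent under both tilts, so we fix one and drop its index. Under $g_2$, the variables
$$U_A\sim N\{\varepsilon(1-f)h,\ \varepsilon(1-f)\},\qquad V^*\sim N(\varepsilon fh,\ \varepsilon f)\tag{A.2}$$
are independent.

Under $g_0g_1$, the variable $U_A$ has the law in (A.2), and $U_{A^c}\sim N\{q(1-f)h,q(1-f)\}$. Also,
$$V_A^\ell=\varepsilon fh^\ell+a_\ell,\qquad V^\ell_{A^c}=qfh^\ell+a'_\ell,\qquad D_2=t\nu w+a'',$$
where $a_\ell,a'_\ell,a''$ are centred normal with variances $\varepsilon f,qf,t\nu$. The variables $U_A,U_{A^c},\xi^\ell,a_\ell,a'_\ell,D_1,a''$ are independent.

If $f=0$, then $V^*=0$ and (A.2) holds. Let $f>0$. We have
$$C_m=q\bar a-\varepsilon\bar a'\sim N(0,\varepsilon qf/m),$$
$$\bar V=rU+\zeta,\qquad \zeta=\frac{f\bar\xi}{\sqrt{1-f}}+\bar a+\bar a'\sim N(0,r/m).$$
The variables $C_m$ and $\zeta$ are uncorrelated, hence independent.

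Since $1-\kappa=(1-b)\{1-qb/(m-1)\}$ and $f(1+r)=r$, formula (2.1) gives
$$t\nu w=-\frac{\varepsilon r}{q}C_o-(1-b)C_m-(1-G)D_1 .$$
Now use $\bar V_A=\varepsilon\bar V+C_m$ and $U=(U_{A^c}+C_o)/q$. The terms in $C_o$ cancel, leaving
$$V^*=\frac{\varepsilon r}{q}U_{A^c}+\varepsilon\zeta+bC_m+GD_1+a''.$$

The five terms are independent of each other and of $U_A$. The mean of $V^*$ is $\varepsilon r(1-f)h=\varepsilon fh$. The last two terms have total variance $\{G^2(1-t)+t\}\nu=\kappa\nu$. Therefore
$$\frac{\operatorname{Var}V^*}{\varepsilon f}=\frac{\varepsilon r}{q}+\frac{\varepsilon(1+r)}m+\frac{b^2q}m+\kappa\Big(1-\frac1m\Big)=\frac{\varepsilon r}{q}+\frac{\varepsilon(1+r)}m+b\Big(1-\frac\varepsilon m\Big).$$
Finally, $b=1-r/\rho$ and $(1-\varepsilon/m)/\rho=\varepsilon/q+\varepsilon/m$. So the right side equals one, and (A.2) holds.

A suitable $t$ exists exactly when $r_1<\rho$, which is (3.1). ∎

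### A.3 Proofs of Theorem 3.2 and Proposition 4.3

**A common argument.** In each example below, a row consists of independent normal variables $(y_1,y_2)$ with mean $\mu\in\mathbb R^2$ and known diagonal covariance $\Sigma_0$. The variable $y_1$ is always observed, and $y_2$ is always missing. The imputer uses a flat prior.

Let $Z$ consist of the mean of the $y_1$'s and the grand mean of the imputed $y_2$'s. In each example, $Z\sim N(\mu,\Sigma/n)$ for a positive definite $\Sigma$. The residuals about these two means are independent of $Z$, and their law does not depend on $\mu$.

Give $\mu$ the prior $N(0,I_2)$. By Scheffé's lemma, the joint law of $(Z,\sqrt n(Z-\mu))$ converges in total variation to $N(0,I_2)\otimes N(0,\Sigma)$. Let $\bar x^*$ be the mean of the output of a rule. It is a randomized function of $Z$ and the residuals. Hence
$$\mathsf E\exp\{iv^{\mathsf T}\sqrt n(\bar x^*-\mu)\}=c_n(v)\exp(-v^{\mathsf T}\Sigma v/2)+o(1),$$
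where $|c_n(v)|\le1$, and $c_n$ depends only on the rule and the law of the residuals. If the rule succeeds for all $\mu$, dominated convergence gives
$$c_n(v)\to\exp\{-v^{\mathsf T}(\Sigma_0/\varepsilon-\Sigma)v/2\}.\tag{A.3}$$

**Theorem 3.2(1).** Put $u=1/(1-f)$ and $\Sigma_0=\operatorname{diag}(u,1/f)$. For each $c\in\mathbb R$, consider the model
$$\mu=(\psi-fc,\ \psi+(1-f)c),\qquad \psi\in\mathbb R.$$
Its score is $(1-f)y_1+fy_2-\psi$, whatever $c$ is. Thus $I_{\rm com}=1$ and $I_{\rm obs}=1-f$.

The imputer, who knows $c$, releases $y_{2i}^\ell=\bar y_1+c+\chi_\ell+\epsilon_{i\ell}$. Here $\chi_\ell\sim N(0,u/n)$ and $\epsilon_{i\ell}\sim N(0,1/f)$ are independent. So
$$\Sigma=\begin{pmatrix}u&u\\u&u+u/(fm)\end{pmatrix},\qquad \det(\Sigma_0/\varepsilon-\Sigma)=\frac{u^2}{f\varepsilon^2}\big\{(1-\varepsilon)(1-\varepsilon/m)-f\big\}.$$
As $(\psi,c)$ varies, $\mu$ covers $\mathbb R^2$. Since $|c_n|\le1$, (A.3) forces $\Sigma_0/\varepsilon-\Sigma$ to be positive semidefinite. Its determinant is therefore nonnegative.

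**Theorem 3.2(2).** Apply the efficient estimator to the output. This gives a randomized estimator based on $O_1,\dots,O_n$, whose normalized error converges to $N(0,I_{\rm com}^{-1}/\varepsilon)$ at every $\psi$. By the almost-everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9), this limit has $N(0,I_{\rm obs}^{-1})$ as a convolution factor for almost every $\psi$. Hence $I_{\rm com}^{-1}/\varepsilon\succeq I_{\rm obs}^{-1}$, which says that $\varepsilon\le1-f_1$.

**Proposition 4.3.** Let $\Sigma_0=I_2$. One imputer knows $\mu_2-\mu_1$, and the other knows $\mu_2+\mu_1$. Both have $f_1=1/2$. They release
$$y_{2i}^\ell=\mu_2\pm(\bar y_1-\mu_1)+\chi_\ell+\epsilon_{i\ell},\qquad \chi_\ell\sim N(0,1/n),\quad \epsilon_{i\ell}\sim N(0,1).$$
The residuals have the same law for both imputers, so $c_n$ is the same. However, $\Sigma$ has off-diagonal entry $+1$ for one and $-1$ for the other. Thus (A.3) cannot hold for both.

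For the second assertion, let the imputers know neither mean. Let each observe a withheld variable $z\sim N(\mu_2,1)$, jointly normal with $y_1$ and independent of $y_2$. Its correlation with $y_1$ is known, and equals $1/2$ for one imputer and $-1/2$ for the other. They release $y_{2i}^\ell=\bar z+\chi_\ell+\epsilon_{i\ell}$. The same argument applies, with off-diagonal entries $\pm1/2$. ∎

### A.4 Proof of Proposition 4.1

By contiguity we may work under $\mathbb P$, where each $X^\ell$ is a random sample.

In part 1, consistency of $\hat\psi(X^1)$ and the continuity assumption show that the mean square of $\hat s_{i\ell}-S(x_i^\ell;\psi)$ tends to zero. Whitening then gives $e_n\to0$.

In part 2, first fix $K$ and $N>K$. Multiplied by $\sqrt n$, the recorded changes equal
$$n^{-1/2}\sum_i\pm\,\big(I_{\rm com}^{-1}S,\ \varphi-\mathsf E\varphi\big)(x_i^1)+o_{\mathbb P}(1),$$
where the signs are independent across rows and half-samples. So they converge to $N$ independent centred normal vectors with the covariance of $(I_{\rm com}^{-1}S,\varphi)$.

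The regressors lie in the range of $\operatorname{Var}\varphi$, and in the limit they span it. Hence $\hat\gamma$ converges in law. As $N\to\infty$, its limit converges to the coefficient of the $L^2$ projection of $I_{\rm com}^{-1}S$ on the centred $\varphi$. As $K\to\infty$, that projection converges to $I_{\rm com}^{-1}S$. Thus $e_n\to0$ in the iterated limit, and a diagonal argument supplies $K_n$ and $N_n$. ∎

### A.5 Proof of Theorem 4.2

Since $\rho_m$ increases to $q/\varepsilon$, there is an $m_0$ with $r_1<(1-t)\rho_{m_0}$. For fixed $K$, the estimated scores are bounded in probability uniformly in $i$ and $\ell$. By Lemma B.2 and the result of Section A.2 for the ideal algorithm, it suffices to prove that
$$\lim_{m\to\infty}\limsup_{K\to\infty}\limsup_{n\to\infty}\mathbb Q(e_n>\eta)=0\qquad\text{for every }\eta>0.\tag{A.4}$$

**Step 1: operators.** Let $\mathcal H$ be the space of centred square-integrable functions of $x$. We regard the $\varphi_k$ as elements of $\mathcal H$ after centring. Define $M$ on $\mathcal H$ by
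$$\langle g,Mg'\rangle=\mathsf E\operatorname{Cov}(g,g'\mid O).$$
Then $0\preceq M\preceq I$, and $\ker M$ consists of the centred always-observed functions.

Define $L:\mathcal H\to\ell^2$ by $(Lg)_k=\langle\varphi_k,Mg\rangle$. Its Hilbert–Schmidt norm is at most one. Since the $\varphi_k$ have dense span, $\ker L=\ker M$.

Let $\Pi_K$ project $\mathcal H$ onto the span of $\varphi_1,\dots,\varphi_K$, and let $P_K$ project $\ell^2$ onto its first $K$ coordinates. Because $L$ is compact, $L_K=P_KL\Pi_K\to L$ in operator norm. Put
$$R_K=L_K^*(L_KL_K^*+\lambda)^{-1},\qquad\text{so that}\qquad \|R_K\|\le\frac1{2\sqrt\lambda}.$$

Let $C=\operatorname{Var}\varphi$ and $W=\mathsf E\operatorname{Var}(\varphi\mid O)$. For $v\in\mathbb R^K$, we have $L_K^*v=\varphi^{\mathsf T}C^+Wv$ and $L_KL_K^*=WC^+W$. In the whitened features $(C^+)^{1/2}\varphi$, the operator $R_K$ therefore has matrix
$$H=(C^+)^{1/2}W(WC^+W+\lambda I)^{-1}.$$

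**Step 2: the limit in $n$.** Fix $m$ and $K$. Then $\hat C\to C$ and $\hat W\to W$ in probability. The range of $\hat C$ lies in that of $C$, so $\hat C^+\to C^+$ and $\hat H\to H$.

Put $\Phi^\ell=n^{-1/2}\sum_i\{\varphi_{i\ell}-\mathsf E(\varphi\mid O_i)\}$. The matrix $\hat B$ is the sample covariance of $\Phi^1,\dots,\Phi^m$. Under $\mathbb P$, the pairs $(\Phi^\ell,V^\ell)$ are asymptotically normal, independent across $\ell$, and independent of $U$. The variance of $\Phi^\ell$ is $W$, and its covariance with $V_j^\ell$ is $P_KLs_j$.

Tilting by (A.1) shifts $\Phi^\ell$ by $\sum_jh_j^\ell P_KLs_j$. The part of $h^\ell$ that depends on $U$ is common to all $\ell$ and cancels in $\hat B$. Hence, under $\mathbb Q$, $\hat B$ converges in law to the sample covariance $\tilde B$ of $m$ independent $N(0,B)$ vectors, where
$$B=W+\sum_j\frac{(P_KLs_j)^{\otimes2}}{1-f_j},\qquad \operatorname{tr}B\le1+\frac1{1-f_1}.$$
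The Wishart moments give $\mathsf E\|\tilde B-B\|_{\rm HS}^2\le2(\operatorname{tr}B)^2/(m-1)$, uniformly in $K$.

The matrix in step 2 of Algorithm 2 thus converges in law to the matrix of
$$\tilde{\mathcal K}=R_K(\tilde B-B)R_K^*+\sum_j\frac{(R_KP_KLs_j)^{\otimes2}}{1-f_j}.$$

**Step 3: the limits in $K$ and $m$.** The first term has norm $O_p(m^{-1/2}/\lambda)=O_p(m^{-1/4})$, uniformly in $K$. As $K\to\infty$,
$$R_KP_KLs_j\to(L^*L+\lambda)^{-1}L^*Ls_j .$$
As $\lambda\to0$, the spectral theorem shows that the right side converges to the projection of $s_j$ on $(\ker M)^\perp$. This projection is zero if $f_j=0$. By Condition 3, it is $s_j$ if $f_j>0$.

Consequently, in the iterated limit, $\tilde{\mathcal K}$ converges in probability, in operator norm, to
$$\mathcal K=\sum_{j:f_j>0}\frac{s_j^{\otimes2}}{1-f_j}.$$
Every nonzero eigenvalue of $\mathcal K$ is at least one. On $\{\|\tilde{\mathcal K}-\mathcal K\|<1/4\}$, the spectral projection for $(1/2,\infty)$ therefore has the correct rank and depends continuously on $\tilde{\mathcal K}$ (Davis and Kahan, 1970). It converges to the projection onto the span of $(s_j:f_j>0)$. So any orthonormal basis of its range approaches that vector in $L^2$, up to an orthogonal transformation.

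For fixed $K$, the empirical second moments of $(\varphi,s)$ converge to the population moments. The same conclusion therefore holds for the empirical distance $e_n$. This proves (A.4). ∎

### A.6 Proof of Corollary 5.2

By Lemma B.2 we may use the ideal algorithm. Let $g_{i\bullet}=m^{-1}\sum_\ell g(x_i^\ell)$. Asymptotic linearity holds on $X^*$ by Theorem 3.1, and on each $X^\ell$ by contiguity. Hence
$$\sqrt n\{\hat\theta(X^*)-\bar\theta\}=Z_n+o_p(1),\qquad Z_n=n^{-1/2}\sum_i\{\varepsilon^{-1}1_A(i)g(x_i^{\sigma_i})-g_{i\bullet}\}.$$

Condition on the release, and first let all $\sigma_i$ be uniform. Then $(Z_n,C_o,C_m,D_1,D_2)$ is a sum of independent centred vectors. By Lindeberg's theorem it is asymptotically normal with a nonrandom covariance, and $D_2$ is uncorrelated with $(C_o,C_m,D_1)$.

Step 6 tilts this limit by $g_1$. Given $(C_o,C_m,D_1)$, the tilt shifts the other variables by a linear function of $(C_o,C_m,D_1)$. The tilted law is therefore still centred normal, and it does not depend on the release. This defines $\Gamma$ and proves the first assertion.

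Finally, $\sqrt n\{\hat\theta(X^*)-\theta\}\Rightarrow N(0,\Omega/\varepsilon)$ by Theorem 3.1. Since $\bar\theta$ is a function of the release, dividing characteristic functions gives the second assertion. ∎

## Appendix B. Technical lemmas

**Lemma B.1.** *Let $\omega_1,\omega_2,\dots$ be independent and identically distributed, let $\xi$ be independent of them, and put $Y_i=Y(\omega_i)$. Let $\tau(\omega)$ be a centred square-integrable vector, and let $T$ be the Gaussian limit of $T_n=n^{-1/2}\sum_i\tau(\omega_i)$. Suppose that $P\tau$ is a function of $Y$, and that $\mathsf E(\tau\mid Y)=RP\tau$, for some matrices $P$ and $R$.*

*Let $L_n$ and $L_n'$ be probability densities satisfying $L_n=g(T_n,\xi)+o_p(1)$ and $L'_n=g'(T_n,\xi)+o_p(1)$. Here $g$ and $g'$ are continuous and nonnegative, with $\mathsf Eg(T,\xi)=\mathsf Eg'(T,\xi)=1$. If $PT$ has the same law under the tilts by $g$ and $g'$, then the laws of $(Y_1,\dots,Y_n)$ under $L_n$ and $L'_n$ are at total variation distance $o(1)$.*

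*Proof.* Fix $c>0$. Put $k=g\wedge c-g'\wedge c$ and $\delta_c=\mathsf E(g-c)_++\mathsf E(g'-c)_+$. We have
$$\mathsf E(L_n-c)_+=1-\mathsf E(L_n\wedge c)\to\mathsf E(g-c)_+,$$
and similarly for $L_n'$. Hence $\limsup_n\mathsf E|L_n-L_n'-k(T_n,\xi)|\le\delta_c$.

Let $\mathcal Y_n=(Y_1,\dots,Y_n)$. Given $\mathcal Y_n$, the vector $T_n-RPT_n$ is a sum of independent centred vectors. By the strong law of large numbers, its conditional covariance converges and the conditional Lindeberg condition holds, almost surely. Its conditional law thus converges to the law of $T-RPT$, which is independent of $PT$.

Let $\bar k(y)=\mathsf Ek(Ry+T-RPT,\xi)$. This function is bounded and continuous. Since $PT_n$ is tight,
$$\mathsf E\{k(T_n,\xi)\mid\mathcal Y_n\}-\bar k(PT_n)\to0$$
in probability, and hence in mean. It follows that
$$\limsup_n\mathsf E\big|\mathsf E(L_n-L_n'\mid\mathcal Y_n)\big|\le\delta_c+\mathsf E|\bar k(PT)|\le2\delta_c+\mathsf E\big|\mathsf E(g-g'\mid PT)\big|=2\delta_c .$$
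Let $c\to\infty$. ∎

**Lemma B.2.** *Assume Conditions 1–2 and $r_1<(1-t)\rho_{m_0}$, where $m_0\ge2$. Let $d_n$ be the total variation distance between the outputs of Algorithm 1 and the ideal algorithm, conditional on the release and the estimated scores. For every $\delta>0$ there is an $\eta>0$ with the following property. For every fixed $m\ge m_0$, and every whitened input with $\max|\hat s_{i\ell}|=o_{\mathbb Q}(\sqrt n)$,*
$$\limsup_n\mathsf Ed_n\le\delta+\limsup_n\mathbb Q(e_n>\eta).$$

*Proof.* Let $\|\cdot\|_n$ denote the root mean square over the array. Constants $c$ below do not depend on $m$. Hats distinguish the actual algorithm from the ideal one.

We first control the regression. Let $\Pi$ be the least-squares projection in step 2. For each fixed $J$, eventually $\|s_{\rm obs}-\Pi s_{\rm obs}\|_n$ is at most the empirical error of the best $L^2$ approximation by the first $J$ dictionary functions. So it tends to zero in probability.

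Let $\bar s_{\rm mis}$ be the vector of row averages of $s_{\rm mis}$, and put $v_i=\mathsf E(|s_{\rm mis}|^2\mid O_i)$. Under $\mathbb P$, for any $a>0$,
$$\mathsf E\big(\|\Pi\bar s_{\rm mis}\|_n^2\mid O_1,\dots,O_n\big)\le\frac1n\sum_i\Pi_{ii}v_i\le\frac{aJ_n}n+\frac1n\sum_iv_i1(v_i>a).$$
Letting $n\to\infty$ and then $a\to\infty$ gives $\|\Pi\bar s_{\rm mis}\|_n\to0$ in probability. Both conclusions hold under $\mathbb Q$ by contiguity.

Now work on $\{e_n\le\eta\}$, with $\eta\le1$. When (2.1) is written with matrix functions of $\hat F$, the selection probabilities are invariant under orthogonal transformations of the scores. So we may assume that $\|\hat s-s'\|_n\le\eta$. We drop from the ideal algorithm the coordinates not in $s'$, which does not change its output.

Row averaging, row centring and $\Pi$ are orthogonal projections. Therefore
$$\|\hat y-y\|_n\le\eta,\qquad \|\hat s^{\,\circ}-s_{\rm obs}\|_n\le\eta+o_p(1),\qquad \|\hat F-F\|\le c\eta+o_p(1).$$
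For small $\eta$, the algorithm passes the check in step 1 except with probability $o(1)$.

Use the same draws in steps 3 and 4 for both algorithms, and put $Z=(C_o,C_m,D_1)$. Given the release and the scores, $Z$ and $\hat Z-Z$ are sums of independent centred terms. Their conditional second moments are at most $c+o_p(1)$ and $c\eta^2+o_p(1)$, respectively.

Choose $r'$ with $r_1<r'<(1-t)\rho_{m_0}$. The coefficients in (2.1) are jointly continuous in $(r,1/m)$ on the compact set $[0,r']\times[0,1/m_0]$. Thus, outside an event of probability at most $\delta/2+o(1)$,
$$|w|\le c/\sqrt\delta,\qquad |\hat w-w|\le\epsilon(\eta,\delta),$$
where $\epsilon(\eta,\delta)\to0$ as $\eta\to0$, uniformly in $m\ge m_0$.

Consider probability vectors proportional to $e^{u_\ell}$ and $e^{v_\ell}$, with all $|u_\ell|,|v_\ell|\le1$. A second-order Taylor expansion of $\log\sum_\ell e^{u_\ell}$ bounds their Kullback–Leibler divergence by $4m^{-1}\sum_\ell(u_\ell-v_\ell)^2$. With probability tending to one, all exponents in step 6 have absolute value at most one. Summing over $i\in A_2$, the divergence between the two laws in step 6 is at most
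$$4\|\hat w^{\mathsf T}\hat y-w^{\mathsf T}y\|_n^2\le8|\hat w|^2\eta^2+8|\hat w-w|^2\|y\|_n^2 .$$
For small $\eta$ this is below $\delta^2/2$. Pinsker's inequality completes the proof. ∎

## References

- Awan, J. and Cai, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.
- Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* **50**.
- Bartlett, J. W. and Hughes, R. A. (2020). Bootstrap inference for multiple imputation under uncongeniality and misspecification. *Stat. Methods Med. Res.* **29**.
- Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *Ann. Statist.* **50**. arXiv:2112.14995.
- Chan, K. W. and Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statist. Sinica* **32**.
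- Chauvet, G., Deville, J.-C. and Haziza, D. (2011). On balanced random imputation in surveys. *Biometrika* **98**.
- Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**.
- Hinkins, S., Oh, H. L. and Scheuren, F. (1997). Inverse sampling design algorithms. *Survey Methodology* **23**.
- Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. *Biometrika* **98**.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16**.
- Li, K. H., Raghunathan, T. E. and Rubin, D. B. (1991). Large-sample significance levels from multiply imputed data using moment-based statistics and an F reference distribution. *J. Amer. Statist. Assoc.* **86**.
- Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* **9**.
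- Meng, X.-L. and Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika* **79**.
- Rao, J. N. K., Scott, A. J. and Benhin, E. (2003). Undoing complex survey data structures: some theory and applications of inverse sampling. *Survey Methodology* **29**.
- Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* **87**.
- Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.
- Rubin, D. B. (1996). Multiple imputation after 18+ years. *J. Amer. Statist. Assoc.* **91**.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* **85**.
- Xie, X. and Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective: what happens when God's, imputer's and analyst's models are uncongenial? *Statist. Sinica* **27**.
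- Yang, S. and Kim, J. K. (2016). A note on multiple imputation for method of moments estimation. *Biometrika* **103**.
- Yu, S., D'Agostino McGowan, L. and Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
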